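# The Pass Complexity of Recoverable Profit in Regularized Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $k$-Cardinality Constrained Regularized Submodular Maximization ($k$-CCRSM) problem, whose objective is a monotone submodular revenue minus a modular cost. Its optimum has no efficient constant-factor approximation, but a per-element benchmark, the recoverable profit, can be approached efficiently. We ask how many passes over a stream of $n$ elements are needed to earn a constant fraction of this benchmark, when the algorithm stores $s$ elements and queries only stored elements. If the benchmark may use comparison sets of any size, the answer is $\Theta(\min\{k,\log n/\log s\})$ for $n\ge s\ge \mathrm{poly}(k)$. On sufficiently long streams, $p\le k$ passes earn a $\Theta(p/k)$ fraction in the worst case. If comparison sets have at most $k$ elements, then $O(\log k)$ passes suffice with $k\,\mathrm{polylog}\,k$ stored elements, and $\Omega(\min\{\log k/\log\log k,\ \log n/\log s\})$ passes are necessary for every $s\ge k$.

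**Key words:** submodular optimization; regularized model; multipass streaming; recoverable profit; lower bounds

## 1 Introduction

Data summarization, influence maximization and team formation all weigh a revenue with diminishing returns against an additive cost. The $k$-CCRSM problem models this by asking for a set $S\subseteq V$ with $|S|\le k$ that maximizes the *profit* $g(S)=f(S)-c(S)$. Throughout, $f$ is monotone submodular with $f(\varnothing)=0$, and $c$ is non-negative and modular.

Since no efficient constant-factor approximation exists, the usual goal is a weak or bicriteria guarantee. The standard offline bound is

$$g(S)\ \ge\ (1-\mathrm e^{-\beta})f(O)-\beta\,c(O)\qquad(|O|\le k,\ 0\le\beta\le1).\tag{1}$$

This bound sees only the total revenue and total cost of $O$. Feige, Immorlica, Mirrokni and Nazerzadeh [2] introduced a finer benchmark that treats each element according to its own margin. We use it with a cardinality budget added.

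**Definition 1** A *share vector* is a vector $a\in\mathbf R_{\ge0}^V$ with $a(T)\le f(T)$ for all $T\subseteq V$. For $x\in\mathbf R^V_{\ge0}$, put

$$\Psi(a,x)=\sum_{v\in V}\big[a_v(1-\mathrm e^{-x_v})-c(v)\,x_v\big].$$

The support of $x$ is called the *comparison set*.

**Definition 2** The *recoverable profit* $R^*$ is the maximum of $\Psi(a,x)$ over share vectors $a$ and vectors $x\ge0$ with $x(V)\le k$. We write $R$ for the same maximum restricted to comparison sets of at most $k$ elements.

The marginal values of the elements of $O$, taken in any order, form a share vector. Choosing $x=\beta\mathbf 1_O$ shows that $R$ is at least the right side of Formula (1).

It can be much larger. Take a modular instance with $2^i$ elements of revenue $2^i$ and cost $2^i-1$ for $i=1,\dots,L$, and let $k=2^{L+1}$. The weights $x_v=2^{-i}$ give $R\ge L/2$. On the other hand $f(O)\ge|O|^2/4$ for every $O$, so the right side of Formula (1) is at most $\beta|O|-\beta^2f(O)/3\le3$.

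Gong, Gao, Wang and Yang [1] studied how repeated passes help in $k$-CCRSM. Without costs, extra passes can only raise the ratio from $1/2$ to $1-1/\mathrm e$ in small memory. We show that with costs they improve the guaranteed profit by an unbounded factor, and we determine how many are needed. In the following summary, $\rho\in(0,1)$ is any constant, $n=|V|$, and $s$ is the number of stored elements.

- **Arbitrary comparison sets.** For $n\ge s\ge C_\rho k^{12}$, expected profit $\rho R^*$ takes $\Theta(\min\{k,\log n/\log s\})$ passes. For $p\le k$, $s\ge Ck^3$ and $n\ge4^ks^{5p+7}$, the best fraction of $R^*$ that $p$ passes can guarantee is $\Theta(p/k)$. See Theorems 1 and 2.
- **Feasible comparison sets.** A deterministic algorithm earns $\rho R$ in $O(\log k)$ passes with $k\,\mathrm{polylog}\,k$ stored elements and no prior estimate of the optimum. For every $s\ge k$, expected profit $\rho R$ requires $\Omega(\min\{\log k/\log\log k,\ \log n/\log s\})$ passes. See Theorems 3 and 4.

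The lower bounds allow randomization, unlimited computation and unlimited queries on stored elements. The first also gives a separation for the true optimum. On its instances, a polynomial-time algorithm earns a constant fraction of the optimal profit, while $p$ passes earn at most a $(p+1)/k$ fraction.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 treat $R^*$ and $R$, each with an algorithm followed by a lower bound. Section 6 concludes.

## 2 Related Work

### 2.1 Centralized algorithms

Sviridenko, Vondrák and Ward [3] obtained the weak $(1-1/\mathrm e)$-approximation. Feldman [4] and Harshaw et al. [5] obtained it through a distorted objective, which is the potential used here. Jin et al. [6] analyzed greedy selection by return on investment.

The closest work is Ref. [2]. For unconstrained submodular facility location, it shows that a greedy rule earns $\sum_v[a_v-c(v)-c(v)\ln(a_v/c(v))]$, summed over the profitable elements of a comparison solution, and that this form of guarantee is optimal. This sum is $\Psi(a,x)$ with $x_v=\ln(a_v/c(v))$. The benchmark is therefore theirs, and our contribution is its pass complexity.

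### 2.2 Streaming algorithms

Without costs, one pass gives $1/2-\varepsilon$ [7], which is optimal [8], and $O(1/\varepsilon)$ passes give $1-1/\mathrm e-\varepsilon$ [9]. Hajiaghayi, Mittal and Monemizadeh [10] proved that the latter needs $\Omega(1/\varepsilon)$ passes with near-linear memory and polynomially many queries.

With costs, Refs. [11, 12] give a one-pass weak $0.382$-approximation. Ref. [1] proposes multipass threshold algorithms that start from a given estimate of the optimum. All these guarantees use only $f(O)$ and $c(O)$. We know of no earlier streaming bound for the recoverable profit.

We borrow several tools:

- Algorithm 1 rounds profits as in the knapsack dynamic program [13].
- Its sampled version uses Clarkson's reweighting [14], as Assadi [15] does for matchings, and a rejection argument like that of Barbosa et al. [16].
- Algorithm 2 uses descending thresholds [1, 17].
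- Hiding an element until its block has passed comes from Ref. [8], and Ref. [10] nests hidden choices to force several passes.
- Lemma 8 is a weighted analogue of the depth-robust graphs of Erdős, Graham and Szemerédi [18].

## 3 Preliminary

**(1) Element stream model**

We use the value-oracle model described in Ref. [19], with adversarial order and $p$ passes. The algorithm knows $n$ and stores at most $s$ elements, including the arriving one. It sees their names and costs, may query $f$ on any subset of them, and finally outputs at most $k$ stored elements. Our lower bounds use the same order in every pass and let the algorithm remember unlimited additional information. Our algorithms run in polynomial time.

**(2) Submodular function**

Write $S+v=S\cup\{v\}$ and $f(v|S)=f(S+v)-f(S)$. We call a function of integer counts *convex* if all its second differences, both pure and mixed, are non-negative. We call it *concave* if its negative is convex.

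Convexity survives non-negative combinations and the substitution of a sum of counts for an argument. A convex function of the numbers of elements of $S$ in disjoint classes is supermodular in $S$. The minimum of a constant and a nondecreasing concave function is concave, by the usual truncation rule for monotone submodular functions.

For positive integers $\alpha$ and $\beta$, define

$$\Pi_{\alpha,\beta}(A,B)=\beta A+\alpha B-\alpha\beta+(\alpha-A)^+(\beta-B)^+ .$$

This function is convex, and it equals $AB$ when $A\le\alpha$ and $B\le\beta$. Its increments in $A$ lie in $[0,\beta]$, and those in $B$ lie in $[0,\alpha]$.

**(3) $k$-CCRSM problem**

Let $v^*$ be the most profitable single element and put $G=g(\{v^*\})$. If $G\le0$, then $R^*=0$ and $\varnothing$ is optimal, so we assume $G>0$. We have $g(S)\le|S|G$ and $a_v-c(v)\le G$. In particular $R^*\le kG$.

Define $\Phi_t(S)=\mathrm e^{-t}f(S)-c(S)$ and $\Phi_t(v|S)=\mathrm e^{-t}f(v|S)-c(v)$. Given $(a,x)$, let $O_t=\{v:x_v>t\}$ and

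$$\Psi[t',t'']=\int_{t'}^{t''}\big(\mathrm e^{-t}a(O_t)-c(O_t)\big)\,\mathrm dt,\qquad \mu[t',t'']=\int_{t'}^{t''}|O_t|\,\mathrm dt .$$

Then $\Psi[0,\infty]=\Psi(a,x)$ and $\mu[0,\infty]=x(V)$.

**Lemma 1** Let $0\le t'\le t''\le\infty$ and $\tau\ge0$. If $\Phi_{t'}(v|S)\le\tau$ for every $v$ in the support of $x$, then

$$\Psi[t',t'']\le(\mathrm e^{-t'}-\mathrm e^{-t''})f(S)+\tau\,\mu[t',t''].$$

**Proof** We have $a(O_t)\le f(O_t)\le f(S)+\sum_{v\in O_t}f(v|S)$. For $t\ge t'$, the integrand of $\Psi$ is therefore at most $\mathrm e^{-t}f(S)+\tau|O_t|$. ■

The next statement shows that the formula for $\Psi$ cannot be improved, even offline. It adapts the argument of Nemhauser and Wolsey [20] and is not used later.

**Proposition 1** Fix non-negative pairs $(a_1,c_1),\dots,(a_d,c_d)$, positive integers $k_0$ and $C$, and $\varepsilon>0$. Let $Z$ be the maximum of $\sum_r[a_r(1-\mathrm e^{-x_r})-c_rx_r]$ over $x\ge0$ with $\sum_rx_r\le k_0$. For large $M$, every algorithm making $n^C$ queries has expected profit at most $M(Z+\varepsilon)$ on some instance with $k=Mk_0$ in which one share vector gives, for every $r$, share $a_r$ to $M$ elements of cost $c_r$.

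**Proof** For each $r$, take a block of $N$ elements of cost $c_r$ and mark $M$ of them at random. For a set with $z$ marked and $y$ unmarked elements of this block, the block contributes $a_r\varphi(z,y)M/(M-C)$ to $f$, where

$$\varphi(z,y)=\min\big\{M-1,\ M-(M-(z-C)^+)(1-1/M)^{y+\min\{z,C\}}\big\}.$$

This function is nondecreasing and concave, and $\varphi(M,0)\ge M-C$. Hence the required share vector exists.

We have $\varphi(z,y)=\varphi(0,z+y)$ whenever $z\le C$ or $z+y\ge M+M\ln M$. A fixed set satisfies neither condition in a given block with probability $O_M(N^{-C-1})$. So, with probability tending to one as $N\to\infty$, all queries and the output are valued as if nothing were marked. The profit is then at most $MZ+O(1)$. ■

## 4 $k$-CCRSM with Arbitrary Comparison Sets

### 4.1 Description of Algorithm 1

The right sequence of distortions $\mathrm e^{-t}$ depends on the unknown vector $x$. However,

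$$\Phi_t(S)=\mathrm e^{-t}g(S)-(1-\mathrm e^{-t})c(S),\tag{2}$$

so the cheapest set of a given profit is best for every $t$ at once. Algorithm 1 keeps one such set for each rounded profit.

The *bucket* of a set $S$ with $g(S)\ge0$ is $\lfloor kg(S)/(\varepsilon G)\rfloor$. Feasible sets occupy at most $k^2/\varepsilon+1$ buckets. Ties in cost are broken by a fixed order on sets in which $\varnothing$ comes first.

**Algorithm 1 Multipass profit table**

Input: $\varepsilon\in(0,1/6)$ and an integer $1\le r\le k$.

1. Find $v^*$ and $G$ in one pass, and set $\mathcal T_0\leftarrow\{\varnothing\}$.
2. For $j=1,\dots,r$, make one pass. The candidates are the sets $S$ and $S+v$ of non-negative profit, where $S\in\mathcal T_{j-1}$ and $v\in V$. Let $\mathcal T_j$ contain the cheapest candidate in each bucket.
3. Return the most profitable set in $\mathcal T_r\cup\{\{v^*\}\}$.

### 4.2 Theoretical performance guarantees

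We also consider running Step 2 on a subset $U\subseteq V$, with the same $G$. Call $v\in V$ a *violator* of this run if, for some $j$ and some $S\in\mathcal T_{j-1}$, we have $g(S+v)\ge0$ but $\mathcal T_j$ has no set of cost at most $c(S+v)$ in the bucket of $S+v$. No element of $U$ is a violator.

**Lemma 2** If $x(V)\le r$ and the support of $x$ contains no violator, then the returned profit is at least $(1-\varepsilon)\Psi(a,x)$.

**Proof** Choose $\infty=t_0\ge t_1\ge\dots\ge t_r=0$ with $\mu[t_j,t_{j-1}]\le1$. Put $M_j=\max_{S\in\mathcal T_j}\Phi_{t_j}(S)$. Every table contains $\varnothing$, so $M_j\ge0$.

Let $S$ attain $M_{j-1}$. Let $\tau$ be the largest of $0$ and the values $\Phi_{t_j}(v|S)$ for $v$ in the support of $x$. Either $S$ itself or one of these sets $S+v$ has potential $\Phi_{t_j}(S)+\tau$. This number is non-negative, so that set has non-negative profit. By Lemma 1, the number is at least $M_{j-1}+\Psi[t_j,t_{j-1}]$.

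The table $\mathcal T_j$ has a set in the same bucket that costs no more. Formula (2) then gives

$$M_j\ge M_{j-1}+\Psi[t_j,t_{j-1}]-\varepsilon G/k .$$

The returned profit is thus at least $\max\{G,\ \Psi(a,x)-\varepsilon G\}\ge(1-\varepsilon)\Psi(a,x)$. ■

**Theorem 1** Let $\varepsilon\in(0,1/6)$.

(i) Algorithm 1 makes $r+1$ passes, stores $O(k^3/\varepsilon)$ elements, and earns at least $(1-\varepsilon)(r/k)R^*$.

(ii) There is an absolute constant $C$ such that, for $n\ge s\ge Ck^{12}/\varepsilon^4$, a randomized algorithm storing $s$ elements earns at least $(1-3\varepsilon)R^*$ in expectation in $O(\min\{k,\ \varepsilon^{-1}\log n/\log s\})$ passes.

**Proof** Let $(a,x)$ attain $R^*$. Since $\Psi$ is concave in $x$, we have $\Psi(a,rx/k)\ge(r/k)R^*$. Lemma 2 now gives (i).

For (ii), put $T=\lceil8\ln n/(\varepsilon\ln s)\rceil$. If $T\ge k$, use (i) with $r=k$. Otherwise find $v^*$ and $G$, give each element weight one, and repeat the following $T$ times.

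1. Draw $s'=\lceil s/2\rceil$ independent elements with probability proportional to weight.
2. Build and save the tables of this sample, with $r=k$.
3. Multiply the weight of each violator by $s^{1/4}$.

Return the best set found. The tables of one round involve at most $K=\lfloor k(k^2/\varepsilon+1)\rfloor\le s^{1/4}$ elements, since each entry introduces at most one. The weight of an arriving element can be computed from the saved tables. With reservoir sampling, each round therefore takes one pass, and at most $s$ elements are stored.

The tables of a round can be rebuilt from at most $K$ of its draws, and none of the other draws is a violator. Take a union bound over the positions of those draws. The probability that the violators hold more than an $s^{-1/2}$ fraction of the weight is at most

$$(s'+1)^K(1-s^{-1/2})^{s'-K}\le\varepsilon/k$$

when $C$ is large. So with probability at least $1-\varepsilon$, the final total weight is at most $n(1+s^{-1/4})^T$. In that event, each element is a violator in at most $4(\ln n+Ts^{-1/4})/\ln s\le\varepsilon T$ rounds.

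By optimality, every term of $\Psi(a,x)$ is non-negative. Hence in some round the non-violators carry at least $(1-\varepsilon)R^*$. Apply Lemma 2 to the restriction of $x$ to them. ■

### 4.3 Lower bound on the number of passes

Both of our lower bounds use the following setting. Let $1\le p\le L\le k\le s$ with $s\ge6$. For an integer $m_0\ge8$, put $m_i=2^im_0$ and $N=m_L^2s^{5p}$. The stream consists of blocks $V_L,V_{L-1},\dots,V_1$, in this order, each with $N$ elements.

Every element has a hidden *level* in $\{1,\dots,p+1\}$. Elements of level $p+1$ are *planted*, and the others are *decoys*. For a set $S$, let $z_{\ell,i}$ count its elements of level $\ell$ in $V_i$.

A *penalty* is a non-negative convex function $P$ of these counts, defined when $z_{p+1,i}\le2m_i$ for all $i$. Given a constant $F\ge1$, set

$$f(S)=\sum_iFm_i|S\cap V_i|-P(S),\qquad c(v)=Fm_i-1\quad(v\in V_i).\tag{3}$$

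Thus $g(S)=|S|-P(S)$, and the blocks with the thinnest margins arrive first.

Fix an integer $\nu$. For $\ell\le p$, call a set of at most $s$ elements *$(\ell,j)$-tame* if:

- its elements in blocks $i>j$ have level at most $\ell$;
- its elements in blocks $i<j$ have level at most $\ell-1$;
- in block $j$, it has at most $\nu$ elements of level above $\ell$ and at most one planted element.

**Lemma 3** Assume that $\nu=s$, or that $\nu=2p$ and $m_L\le s$. Suppose that a penalty $P$ has these properties.

(a) Adding an element of $V_i$ raises $P$ by at most $Fm_i$.

(b) $P$ vanishes on sets of planted elements.

(c) On every $(\ell,j)$-tame set, $P$ is unchanged when all levels above $\ell$ are lowered to $\ell$.

(d) $|S|-P(S)\le U$ for every set $S$ of at most $k$ decoys.

Then every randomized $p$-pass algorithm storing $s$ elements has expected profit at most $U+1$ on some instance of the form (3). On that instance, $\Psi(a,x)\ge L/(4F)$ for some $(a,x)$ with $x(V)\le k$ and a comparison set of at most $m_L$ elements.

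**Proof** Draw the levels independently. An element of $V_i$ has level at least $\ell$ with probability $\pi_\ell=s^{-5(\ell-1)}$ for $\ell\le p$, and it is planted with probability $m_i/N$. Let $\mathcal E$ be the event that every $V_i$ has between $m_i/2$ and $2m_i$ planted elements. Chebyshev's inequality gives $\Pr[\mathcal E]\ge1-\sum_i4/m_i\ge1/2$.

*The benchmark.* On $\mathcal E$, the function $f$ is submodular, and it is monotone by (a). Choose $m_i/2$ planted elements of each $V_i$ and give them $a_v=Fm_i$ and $x_v=1/(Fm_i)$. Set all other entries to zero. By (b) and monotonicity, $a$ is a share vector. Each chosen element contributes at least $x_v-a_vx_v^2/2=1/(2Fm_i)$. Thus $\Psi(a,x)\ge L/(4F)$, while $x(V)=L/(2F)\le k$ and $\sum_im_i/2\le m_L$.

*The ideal run.* Fix a deterministic algorithm, which we may assume respects its pass and storage bounds whatever answers it receives. In its *ideal run*, every query in pass $\ell$ is answered with all levels above $\ell$ lowered to $\ell$. Queries made after a pass count as part of its last block.

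Up to the end of pass $\ell$, this run depends only on the lowered levels. Condition on them, and call an element *live* if its level is at least $\ell$. The true levels of live elements are independent. Each exceeds $\ell$ with probability at most $s^{-5}$ and equals $p+1$ with probability at most $m_L/(N\pi_\ell)$. Consider three bad events in pass $\ell$.

1. An element of level above $\ell$ is stored at the end of some block. This has probability at most $Ls\cdot s^{-5}\le s^{-3}$.
2. More than $\nu$ elements of level above $\ell$ are stored at once. This is impossible if $\nu=s$. Otherwise there are $LN\le s^{5p+3}$ arrivals, and the probability is at most $s^{5p+3}s^{-4(2p+1)}\le s^{-3}$.
3. A planted element arrives while another is stored. Each live arrival meets at most $s$ stored elements, and the expected number of live elements is $LN\pi_\ell$. After removing the conditioning, the probability is at most $sLN\pi_\ell\,(m_L/(N\pi_\ell))^2\le s^{-3}$.

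So, conditioned on $\mathcal E$, a bad event occurs in some pass with probability at most $6/s^2$.

*The real run.* Suppose no bad event occurs, and consider block $j$ of pass $\ell$. Stored elements of blocks $i<j$ were stored at the end of pass $\ell-1$. Those of blocks $i>j$ were stored at the end of block $j+1$. Every query is therefore $(\ell,j)$-tame.

By (c) and induction on the queries, the real run equals the ideal run, and its output contains only decoys. Since every output has profit at most $k$, the expected profit conditioned on $\mathcal E$ is at most $U+6k/s^2\le U+1$. Averaging extends this to randomized algorithms. ■

**Theorem 2** Let $1\le p\le L\le k\le s$, $s\ge6$ and $n\ge4^Ls^{5p+7}$. Every randomized $p$-pass algorithm storing $s$ elements has expected profit at most $p+1$ on some $n$-element instance with $R^*\ge L/20$. Consequently, for fixed $\rho>0$ and $s\ge\max\{k,6\}$, guaranteeing $\rho R^*$ requires $\Omega(\min\{k,\log n/\log s\})$ passes.

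**Proof** Take $m_0=s^3$, $F=5$ and $\nu=s$. Say that a decoy of level $\ell$ in $V_j$ *conflicts* with every other element of level at least $\ell$ in a block $i\le j$. Conflicts are unordered pairs. Let $P$ be the sum of the following terms:

- $\sum_{0\le r<z_{\ell,j}}\min\{r,s\}$ for each decoy class $(\ell,j)$;
- $\Pi_{s,s}(z_{\ell',i},z_{\ell,j})$ for each unordered pair of distinct conflicting decoy classes;
- $\Pi_{2m_i,s}(z_{p+1,i},z_{\ell,j})$ for $\ell\le p$ and $i\le j$.

Then $P$ is a penalty, and on sets of at most $s$ elements it counts conflicting pairs. An element of $V_j$ raises it by at most $pLs+\sum_{i\le j}2m_i\le5m_j$. This gives (a), and (b) is immediate.

For (c), take an element of level above $\ell$ in an $(\ell,j)$-tame set. Both before and after the lowering, it conflicts with all other elements of the set in blocks $i\ge j$, and with none in blocks $i<j$.

For (d), any two decoys of equal level conflict. Since $y-\binom y2\le1$ for every integer $y\ge0$, we may take $U=p$.

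Apply Lemma 3, and pad its $LN\le4^Ls^{5p+7}$ elements with elements of zero value and cost.

For the last claim, put $L=\lceil21(p+1)/\rho\rceil$, where we may assume $\rho\le1$. An algorithm guaranteeing $\rho R^*$ must have $L>k$ or $n<4^Ls^{5p+7}\le s^{L+5p+7}$. ■

For $L=k$, these instances have optimal profit $k$ and $R^*\ge k/20$, so $p$ passes guarantee only $O(p/k)R^*$. Theorem 1(i) matches this for $p\ge2$, and the set $\{v^*\}$ matches it for $p=1$.

## 5 $k$-CCRSM with Feasible Comparison Sets

### 5.1 Description of Algorithm 2

When the comparison set has at most $k$ elements, the times $t<\varepsilon/k$ contribute little to $\Psi$. Logarithmically many distortions then suffice. Put

$$J=\lceil\varepsilon^{-1}\ln(2k/\varepsilon)\rceil,\qquad \theta_i=1-(1-\varepsilon)^i,\qquad t_i=-\ln\theta_i,\qquad D=\lfloor\varepsilon k/J\rfloor .$$

Let $\mathcal B$ be the set of multiples of $D$ in $[0,k]$. Let $\mathcal G$ contain the numbers $2^j\varepsilon G/J$, for $j=0,1,\dots$, that are at most $2kG$. Algorithm 2 uses descending thresholds within each stage and divides the budget among the stages by dynamic programming.

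**Algorithm 2 Multipass distorted thresholds**

Input: $\varepsilon\in(0,1/6)$.

1. If $D=0$, run Algorithm 1 with $r=k$ and stop.
2. Find $v^*$ and $G$ in one pass. For each $b\in\mathcal B$, set $S_b\leftarrow\varnothing$. The set $S_b$ always has label $b$.
3. For each stage $i=1,\dots,J$:
   - In parallel, start a run for each $\Gamma\in\mathcal G$ and $b,q\in\mathcal B$ with $q>0$ and $b+q\le k$. The run starts from $S=S_b$, and its result has label $b+q$.
   - For $j=0,\dots,\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$, make one pass. A run adds $v$ to $S$ if $|S\setminus S_b|<q$ and $\Phi_{t_i}(v|S)\ge(1-\varepsilon)^j\Gamma/q$.
   - Replace each $S_b$ by a maximizer of $\Phi_{t_{i+1}}$ among the old and new sets of label at most $b$.
4. Return the most profitable of the sets $S_b$ and $\{v^*\}$.

### 5.2 Theoretical performance guarantees

Fix $(a,x)$ with $x(V)\le k$, and write $\Psi_i=\Psi[t_i,t_{i-1}]$ and $\mu_i=\mu[t_i,t_{i-1}]$.

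**Lemma 4** Let $b,q\in\mathcal B$ with $q>0$, $q\ge\mu_i$ and $b+q\le k$. In stage $i$, some old or new set $S$ of label at most $b+q$ satisfies

$$\Phi_{t_{i+1}}(S)-\Phi_{t_i}(S_b)\ge(1-3\varepsilon)\Psi_i-\varepsilon G/J .$$

**Proof** If $\Psi_i\le\varepsilon G/J$, take $S=S_b$. Otherwise, since $\Psi_i\le kG$, some $\Gamma\in\mathcal G$ lies in $[\Psi_i,2\Psi_i]$. Let $S$ be the result of that run. The left side equals

$$\big[\Phi_{t_i}(S)-\Phi_{t_i}(S_b)\big]+(1-\varepsilon)(\theta_i-\theta_{i-1})f(S),$$

and both terms are non-negative. There are three cases.

If the run adds $q$ elements in its first pass, the first term is at least $\Gamma\ge\Psi_i$.

Suppose it adds its $q$th element in a later pass with threshold $\tau$. The first term is at least $q\tau$. By the preceding pass and submodularity, $\Phi_{t_i}(v|S)\le\tau/(1-\varepsilon)$ for all $v$. By Lemma 1, the two terms sum to at least $(1-\varepsilon)\Psi_i$.

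If it adds fewer than $q$ elements, then $\Phi_{t_i}(v|S)\le\varepsilon\Gamma/q$ for all $v$. By Lemma 1, the second term is at least $(1-\varepsilon)(1-2\varepsilon)\Psi_i$. ■

**Theorem 3** For $\varepsilon\in(0,1/6)$, Algorithm 2 makes $O(\varepsilon^{-2}\log(1/\varepsilon)\log(k/\varepsilon))$ passes, stores $k\cdot\mathrm{poly}(1/\varepsilon,\log k)$ elements, and earns at least $(1-6\varepsilon)R$.

**Proof** If $D=0$, then $k<J/\varepsilon$ and Theorem 1(i) gives all the claims. Otherwise $|\mathcal B|=O(J/\varepsilon)$ and $|\mathcal G|=O(\log(kJ/\varepsilon))$, which gives the resource bounds.

Take a pair attaining $R$ and multiply its $x$ by $1-\varepsilon$. By concavity, $\Psi(a,x)\ge(1-\varepsilon)R$. The quotas $q_i=D(\lfloor\mu_i/D\rfloor+1)$ sum to at most $(1-\varepsilon)k+JD\le k$.

Apply Lemma 4 along these quotas and use $g\ge\Phi_{t_{J+1}}$. Some final set has profit at least $(1-3\varepsilon)\Psi[t_J,\infty]-\varepsilon G$. Since $t_J\le\varepsilon/k$ and $|O_t|\le k$, we have $\Psi[0,t_J]\le\varepsilon G$. The returned profit is thus at least

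$$\max\{G,\ (1-4\varepsilon)R-2\varepsilon G\}\ge(1-6\varepsilon)R.\qquad■$$

### 5.3 Lower bound on the number of passes

In Theorem 2 the planted sets exceed the memory, and the algorithm never sees where $P$ stops counting pairs. Now we need $m_L\le k\le s$, so the algorithm can test $P$ on sets larger than the planted ones.

We make three changes. We use a conflict term that hides levels at every set size. We weaken conflicts between distant blocks. Finally, we stagger the sizes at which the conflict terms saturate.

For even $q$, define

$$H_q(A,B,B')=qA+2q(B+B')-\min\big\{2q^2,\ q^2-(q-A)^+(q-B)^++q\min\{B,q\}+2qB'\big\}.$$

**Lemma 5** The function $H_q$ is convex and vanishes at zero. Its increments lie in $[0,q]$ for $A$, and in $[0,2q]$ for $B$ and $B'$. Moreover:

(i) $H_q(0,B,B')$ depends only on $B+B'$.

(ii) If $B+B'\le q/2$, then $H_q(A,B,B')=\Pi_{q,q}(A,B)$.

**Proof** The second entry of the minimum is nondecreasing and concave, with increments at most $q$, $2q$ and $2q$. Truncation preserves these properties. For $A=0$, the minimum is $2q\min\{q,B+B'\}$, which gives (i). If $B+B'\le q/2$, the second entry is at most $2q^2$, and substituting it gives (ii). ■

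**Parameters.** Fix an integer $h\ge2$ and let $L=h^2p$. Put $\kappa_0=1$ and $\kappa_d=h/(d+h^2)$ for $d\ge1$. Comparison with integrals gives

$$\sum_{d\ge0}\kappa_d^2\le2,\qquad \sum_{d=1}^{L}\kappa_d\le W:=\lceil h\ln(p+1)\rceil .$$

For $1\le\ell\le p$ and $1\le d<L$, define the *size*

$$q(\ell,d)=2p\cdot2^{(\ell-1)W+\lceil\kappa_1+\dots+\kappa_d\rceil}.$$

All sizes lie between $4p$ and $Q:=2p\cdot2^{pW}$. They have three properties.

- (Q1) The weights $\kappa_d$ of the pairs $(\ell,d)$ of any one size sum to at most $2$.
- (Q2) For fixed $d$, different levels have different sizes.
- (Q3) The distinct sizes that are at most $2y$ sum to at most $4\min\{y,Q\}$.

Let $m_0=LQ$, and put $b_{ij}=\lceil16\kappa_{j-i}m_i\rceil$ for $i\le j$. Since $\kappa_d\ge1/L$ for $d\le L$, we have $Q\le b_{ij}\le17\kappa_{j-i}m_i$.

**The penalty.** For a set $S$, let $y_i$ count its decoys in $V_i$. Split its planted count as

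$$u_i=\min\{z_{p+1,i},1\},\qquad o_i=z_{p+1,i}-u_i .$$

Put $Y_i=y_i+u_i$ and $Z_{\ell,i}=u_i+\sum_{\ell\le\ell'\le p}z_{\ell',i}$. Define $P=P_0+P_1+P_2$, where

$$P_0=\sum_j(Y_j-1)^+,\qquad P_1=\sum_{\ell\le p}\ \sum_{i<j}\kappa_{j-i}\,H_{q(\ell,j-i)}(Z_{\ell,i},\,z_{\ell,j},\,Z_{\ell+1,j}),$$

$$P_2=50\sum_{i\le j}\kappa_{j-i}\Big[o_i\min\{y_j,b_{ij}\}+2m_i\big((Y_j-b_{ij})^++(Y_j-b_{ij}-1)^+\big)\Big].$$

The first planted element of a block thus behaves like a decoy of a very high level. Further planted elements do not conflict with one another, and $P_2$ makes this compatible with submodularity.

**Lemma 6** The function $P$ is a penalty, and it satisfies (a) of Lemma 3 with $F=1700$.

**Proof** Non-negativity is clear. First regard the decoy counts, $u_i\in\{0,1\}$ and $o_i\in\{0,\dots,2m_i\}$ as independent variables. Then $P_0$ and $P_1$ are convex.

In a bracket of $P_2$, the only negative second difference comes from $o_i\min\{y_j,b_{ij}\}$. It equals $-o_i$ and is centered at $y_j=b_{ij}$. For either value of $u_j$, one of the two positive parts contributes $2m_i\ge o_i$ at the same point. So $P_2$ is convex in these variables too.

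A step in $z_{p+1,j}$ is a step in $u_j$ or in $o_j$. Every step in $o_j$ raises $P$ by

$$T_j=50\min\{y_j,b_{jj}\}+50\sum_{j'>j}\kappa_{j'-j}\min\{y_{j'},b_{jj'}\}.$$

For convexity in the original counts, it remains to show that changing $u_j$ from $0$ to $1$ raises $P$ by at most $T_j$. We bound four contributions.

1. *The term $P_0$.* It rises by at most $\min\{y_j,1\}$.

2. *Terms of $P_1$ whose larger block is $j$.* Here $B'$ increases. By Lemma 5, a term of size $q$ changes only if $q\le2y_j$, and then by at most $2q$ times its weight. By (Q1) and (Q3), the total is at most $16\min\{y_j,Q\}$.

3. *Terms of $P_1$ with blocks $j<j'$.* Here $A$ increases. If $q>2y_j$ and $q>2y_{j'}$, Lemma 5(ii) shows that $H_q$ rises by $z_{\ell,j'}$. In all cases it rises by at most
$$\min\{z_{\ell,j'},q\}+q\mathbf 1[q\le2y_{j'}]+q\mathbf 1[q\le2y_j].$$
For fixed $j'$, (Q2) and (Q3) bound the sum over $\ell$ of the first two parts by $6\min\{y_{j'},Q\}$. By (Q1) and (Q3), the weighted sum of all third parts is at most $8\min\{y_j,Q\}$.

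4. *The term $P_2$.* It rises by at most $200\sum\kappa_{j-i}m_i$, summed over the $i\le j$ with $b_{ij}\le y_j$. The summands at least double as $i$ increases. If $i^*$ is the largest such index, the rise is at most
$$400\kappa_{j-i^*}m_{i^*}\le25b_{i^*j}\le25\min\{y_j,b_{jj}\}.$$

Since $1+16+8+25=50$ and every $b_{ij}\ge Q$, the total is at most $T_j$. Hence $P$ is convex.

A planted element of $V_j$ raises $P$ by at most $T_j\le50\cdot17m_j\sum_d\kappa_d^2\le1700m_j$. A decoy of $V_j$ raises $P_0$ by at most $1$, $P_1$ by at most $12Q$, and $P_2$ by at most $50\sum_{i\le j}6m_i\le600m_j$. These sum to less than $1700m_j$. ■

**Lemma 7** The penalty $P$ satisfies (b) and (c) of Lemma 3 with $\nu=2p$.

**Proof** On a planted set we have $y_j=0$ and $Y_j\le1$ for all $j$. So $P_0=P_2=0$, and every term of $P_1$ equals $AB=0$. This gives (b).

On an $(\ell,j)$-tame set, every $o_i$ is zero and the lowering preserves every $Y_i$. Thus $P_0$ and $P_2$ are unchanged. Consider a term of $P_1$ with level $\ell'$ and blocks $i<j'$.

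- If $\ell'<\ell$, its three arguments are unchanged.
- If $\ell'=\ell$, they change only when $j'=j$. Then $A=0$ by tameness, and $B+B'$ is preserved. Lemma 5(i) applies.
- If $\ell'>\ell$, its arguments count at most $2p\le q/2$ elements, all in one block. By Lemma 5(ii), it equals $AB=0$ both before and after the lowering. ■

**Lemma 8** Every set $S$ of decoys satisfies $|S|-P(S)\le4L/h$.

**Proof** Let $S'$ be an inclusion-minimal maximizer of $|S'|-P_0(S')-P_1(S')$ over subsets of $S$. Then $|S|-P(S)\le|S'|$, so it suffices to bound $|S'|$.

By minimality, deleting any element of $S'$ lowers $P_0+P_1$ by less than $1$. Since $P_1$ is nondecreasing, $S'$ has at most one element in each block.

Call $w\in S'\cap V_i$ and $v\in S'\cap V_j$ with $i<j$ an *inversion* if the level of $v$ is at most that of $w$. Give it weight $\kappa_{j-i}$. By Lemma 5(ii), $P_1(S')$ is the total weight of the inversions. Hence the inversions containing any one element weigh less than $1$ in total.

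Suppose $w$ and $v$ form an inversion at block distance $d$. Every element of $S'$ between them forms an inversion with at least one of the two, of weight at least $\kappa_d$. Adding the weights at $w$ and at $v$ shows that the closed interval from $w$ to $v$ contains fewer than $2/\kappa_d=2d/h+2h$ elements of $S'$.

Now let $w$ be the remaining element with the smallest block index. Among the remaining elements of level at most that of $w$, let $v$ have the largest block index; possibly $v=w$. Delete the closed interval from $w$ to $v$, and repeat.

All surviving elements have level above that of $w$, so there are at most $p$ rounds. The deleted intervals are disjoint. Therefore $|S'|\le2L/h+2hp=4L/h$. ■

**Theorem 4** For every $\rho>0$ there are constants $\gamma>0$ and $k_0$ with the following property. Let $s\ge k\ge k_0$, $1\le p\le\gamma\log k/\log\log k$ and $n\ge s^{5p+3}$. Every randomized $p$-pass algorithm storing $s$ elements has expected profit less than $\rho R$ on some $n$-element instance. Thus guaranteeing $\rho R$ requires $\Omega(\min\{\log k/\log\log k,\ \log n/\log s\})$ passes.

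**Proof** Fix an integer $h\ge2$ with $h>34\,000/\rho$. We have

$$\log_2m_L=L+\log_2(2pL)+pW=O(h^2p\log(p+1)).$$

So $m_L\le k\le s$ for suitable $\gamma$ and $k_0$. Lemmas 6–8 verify the hypotheses of Lemma 3 with $F=1700$ and $U=4L/h$.

The resulting instance has $LN\le s^{5p+3}$ elements and can be padded to $n$. Its comparison set has at most $m_L\le k$ elements, so $R\ge L/6800$. The expected profit is at most

$$4L/h+1\le5L/h<\rho R.\qquad■$$

## 6 Conclusion

For monotone $k$-CCRSM in the stored-element model with $n\ge s\ge\mathrm{poly}(k)$, a constant fraction of the recoverable profit $R^*$ takes $\Theta(\min\{k,\log n/\log s\})$ passes. With feasible comparison sets and long streams, the number of passes lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$. In both cases no constant number of passes suffices, although one pass already gives a constant ratio when there are no costs.

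The factor $\log\log k$ remains open. We have also not proved lower bounds for explicitly represented functions with memory measured in bits, or upper bounds for nonmonotone revenue.

## References

[1] Q. Gong, S. Gao, F. Wang, and R. Yang, Multipass streaming algorithms for regularized submodular maximization, *Tsinghua Science and Technology*, vol. 29, no. 1, pp. 76–85, 2024.

[2] U. Feige, N. Immorlica, V. S. Mirrokni, and H. Nazerzadeh, PASS approximation: A framework for analyzing and designing heuristics, in *Proc. APPROX*, 2009.

[3] M. Sviridenko, J. Vondrák, and J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, *Math. Oper. Res.*, vol. 42, no. 4, pp. 1197–1218, 2017.

[4] M. Feldman, Guess free maximization of submodular and linear sums, *Algorithmica*, vol. 83, no. 3, pp. 853–878, 2021.

[5] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications, in *Proc. ICML*, 2019.

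[6] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao, Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization, in *Proc. VLDB*, 2021.

[7] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, Streaming submodular maximization: Massive data summarization on the fly, in *Proc. KDD*, 2014.

[8] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, The one-way communication complexity of submodular maximization with applications to streaming and robustness, in *Proc. STOC*, 2020.

[9] A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, and O. Svensson, Beyond 1/2-approximation for submodular maximization on massive data streams, in *Proc. ICML*, 2018.

[10] M. Hajiaghayi, D. Mittal, and M. Monemizadeh, Optimal streaming submodular maximization over matroids and knapsacks, arXiv:2612.11684, 2026.

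[11] E. Kazemi, S. Minaee, M. Feldman, and A. Karbasi, Regularized submodular maximization at scale, in *Proc. ICML*, 2021.

[12] S. M. Nikolakaki, A. Ene, and E. Terzi, An efficient framework for balancing submodularity and cost, in *Proc. KDD*, 2021.

[13] O. H. Ibarra and C. E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, *J. ACM*, vol. 22, no. 4, pp. 463–468, 1975.

[14] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM*, vol. 42, no. 2, pp. 488–499, 1995.

[15] S. Assadi, A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching, in *Proc. SOSA*, 2024.

[16] R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward, A new framework for distributed submodular maximization, in *Proc. FOCS*, 2016.

[17] A. Badanidiyuru and J. Vondrák, Fast algorithms for maximizing submodular functions, in *Proc. SODA*, 2014.

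[18] P. Erdős, R. L. Graham, and E. Szemerédi, On sparse graphs with dense long paths, *Comput. Math. Appl.*, vol. 1, pp. 365–369, 1975.

[19] A. Rubinstein and J. Zhao, Maximizing non-monotone submodular functions over small subsets: Beyond 1/2-approximation, arXiv:2204.11149, 2022.

[20] G. L. Nemhauser and L. A. Wolsey, Best algorithms for approximating the maximum of a submodular set function, *Math. Oper. Res.*, vol. 3, no. 3, pp. 177–188, 1978.
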